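# Dynamical Isometry in Vanilla RNNs under Weak Input Noise: Designed Biases Nearly Square the Horizon of Zero-Bias Orthogonal Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network is dynamically isometric when all singular values of its end-to-end Jacobian are close to one. We ask how long this can last in a vanilla tanh network with tied weights whose neurons receive independent Gaussian inputs of small amplitude $\sigma$. The usual scheme takes scaled orthogonal weights, zero bias, and a zero or isotropic Gaussian initial state. We prove that at large width it violates a fixed small tolerance within $\lceil 1/\sigma\rceil$ steps, with probability at least one half. We then construct, for every tolerance and every $\varepsilon>0$, one network with scaled orthogonal weights and designed biases that stays isometric for $\sigma^{-2+\varepsilon}$ steps. This holds with probability tending to one as $\sigma\to0$, provided the network starts near a prescribed state. The network is a ring of $\exp(O(\varepsilon^{-3}))$ neurons whose nonlinearities cancel to high order. Finally, we show that no network with weights of bounded norm exceeds the exponent $2$.

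## 1. Introduction

Recurrent neural networks (RNNs) learn long-range dependencies by passing gradients through many copies of one map. These gradients tend to vanish or explode (Bengio et al., 1994), and gating is the standard remedy (Hochreiter & Schmidhuber, 1997). A strong form of gradient stability is *dynamical isometry*, which asks that every singular value of the end-to-end Jacobian be near one (Saxe et al., 2014; Pennington et al., 2017).

Chen, Pennington and Schoenholz (2018) studied this property in RNNs using mean field theory. They identified an obstacle that feed-forward networks do not face: a fresh input perturbs the state at every step. In their analysis this noise limits the timescale of a vanilla RNN, and isometry calls for orthogonal weights, a gain near one and biases near zero. Their conclusions concern random ensembles. They leave open how much of the limitation belongs to the vanilla architecture and how much to its initialization.

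In this work we settle that question at the level of exponents, for Gaussian inputs of amplitude $\sigma\to0$. We call the number of steps for which isometry persists the *horizon*. All of our theorems hold for tied weights at finite width, and none uses a mean field approximation.

We first show that wide zero-bias orthogonal networks with a Gaussian or zero initial state have horizon $O(1/\sigma)$. No choice of gain, orthogonal matrix or initial variance avoids this. The network saturates fastest along its own state, and so one singular value separates from the rest.

Our main contribution is a vanilla tanh RNN with horizon $\sigma^{-2+\varepsilon}$, when started near a prescribed state. Its weight matrix is still a multiple of an orthogonal matrix, and the gain can be any number greater than one. We use biases to place the neurons where tanh is curved, and we use the quadratic terms to cancel all higher terms up to a chosen order. If the width may grow like $\sigma^{-o(1)}$, the horizon reaches $\sigma^{-2}\exp(-O(\log^{3/4}(1/\sigma)))$.

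To confirm that the exponent is optimal, we include a bound of $O(\sigma^{-2}\log(1/\sigma))$ for all networks with weights of bounded norm.

## 2. Related Work

Orthogonal weights give exact isometry in linear networks (Saxe et al., 2014), and they motivate unitary RNNs (Arjovsky et al., 2016). Pennington et al. (2017; 2018) computed the Jacobian spectra of wide nonlinear networks. Chen et al. (2018) and Gilboa et al. (2019) extended the approach to recurrent cells. Finite-width effects have recently been analyzed for orthogonal networks (Guillen & Gerken, 2026) and for linear recurrences (Seleznova, 2026). Other routes to isometry change the model, by adding residual connections (Tarnowski et al., 2019) or replacing the activation (Anil et al., 2019; Murray et al., 2022). We keep the vanilla cell and let the nonlinear effects of different steps cancel.

Noise in random RNNs has been studied since Molgedey et al. (1992), and Toyoizumi & Abbott (2011) analyzed memory near the edge of chaos. Structured networks can remember for longer, using feed-forward chains (Ganguli et al., 2008) or nonlinear error correction (Toyoizumi, 2012). Closest to our aim, Park et al. (2023) use periodic and quasi-periodic attractors to keep gradients alive. These protect the directions tangent to the attractor and contract the others, whereas we control every direction.

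Several ideas in our proofs come from other fields. Removing an error by averaging over a finite group is the principle of dynamical decoupling (Viola et al., 1999; Khodjasteh & Lidar, 2005). It also underlies inverse-free quantum compilation (Bouland & Giurgica-Tiron, 2021). A commutator of large powers outgrows the error made by approximate inverses, and this drives the saturation theorem for submonoids of nilpotent groups (Shafrir, 2024; see also Bodart, 2024). We prove the quantitative version that we need. Our bound for arbitrary weights adapts the classical link between entropy and volume contraction in random dynamics (Kifer, 1986; Baxendale, 1989), and we claim no novelty for that idea.

## 3. Theory and Initialization

We study the recurrence
$$
e_t=Wh_{t-1}+b+\sigma x_t,\qquad h_t=\phi(e_t),\qquad \phi=\tanh . \tag{1}
$$
Here $h_t\in\mathbb R^N$, $0<\sigma\le1$, and the inputs $x_t\sim\mathcal N(0,I_N)$ are independent of each other and of $h_0$. The quantity $\sigma^2$ plays the role of $\sigma_v^2R$ in Chen et al. (2018). We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

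With $D_t=\operatorname{diag}\phi'(e_t)$, the Jacobian between times $s$ and $t$ is
$$
J_{s,t}=\frac{\partial h_t}{\partial h_s}=D_tW\cdots D_{s+1}W .
$$
Let $\mathcal I(T,\delta)$ be the event that **all** singular values of $J_{s,t}$ lie in $[e^{-\delta},e^{\delta}]$ for **all** $0\le s<t\le T$.

### 3.1 Zero-Bias Orthogonal RNN

The standard scheme takes $W=gU$ with $U$ orthogonal, and $b=0$. We allow $h_0\sim\mathcal N(0,Q_0I)$ with any $Q_0\ge0$. This covers a start from zero. It also covers a first pre-activation drawn at the mean field fixed-point variance.

**Theorem 1.** *There are absolute constants $\delta_0>0$ and $N_0$ with the following property. Let $N\ge N_0$, $b=0$, $W=gU$ and $h_0\sim\mathcal N(0,Q_0I)$, for any $g>0$, any orthogonal $U$ and any $Q_0\ge 0$. Then*
$$
\mathbb P\big(\mathcal I(\lceil1/\sigma\rceil,\delta_0)\big)\le\tfrac12 .
$$

The proof is in Supplement A. Suppose the pre-activations have small variance $q$. Apart from the gain, a typical direction then shrinks at rate $q$. The direction of the state shrinks at rate $3q$, because it puts more weight on the more saturated neurons. After $T$ steps $q$ is at least of order $\sigma^2T$, so the gap becomes visible once $\sigma^2T^2$ is of order one.

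At fixed width the order $1/\sigma$ is attained. Take $g=1$ and $h_0=0$. All singular values lie between $\exp(-\sum_{t\le T}|e_t|^2)$ and $1$, and $\mathbb E|e_t|^2\le N\sigma^2t$. Hence $\mathbb P(\mathcal I(T,\delta))\ge1-N\sigma^2T^2/\delta$.

### 3.2 Ring RNN

#### 3.2.1 Cancelling the Nonlinearity

Fix a gain $g>1$ and a tolerance $\delta\in(0,1]$, and put $a=\min(\sqrt g,e^{\delta/2})$. For $\alpha\in\{1/a,1,a\}$, define $\beta_\alpha>0$ by $\cosh^2\beta_\alpha=g/\alpha$. A neuron held at the operating point $\beta_\alpha$ acts on deviations by
$$
\psi_\alpha(s)=\phi(\beta_\alpha+gs)-\phi(\beta_\alpha)=\alpha s+O(s^2).
$$
We work with pairs of neurons. Let $P_\alpha(y_1,y_2)=(\psi_\alpha(y_1),\psi_1(y_2))$, and define two blocks,
$$
u=P_1,\qquad v=P_{1/a}\circ H\circ P_1\circ H\circ P_a,\qquad H=\tfrac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}. \tag{2}
$$
Both fix the origin and have derivative $I$ there.

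A *generator* is a conjugate $UuU^{-1}$ or $UvU^{-1}$ with $U\in \mathrm O(2)$. A *word* of length $\ell$ is a composition of $\ell$ generators. Words contain no inverses, since the network cannot apply $\tanh^{-1}$.

The block $v$ stretches one axis slightly and later undoes the stretch. Some such departure from orthogonality is unavoidable.

**Proposition 1.** *Let $f$ be a composition of one or more maps $y\mapsto\phi(\beta+My)-\phi(\beta)$ on $\mathbb R^n$, each of which has an orthogonal derivative at $0$. Then $f$ does not agree with any linear map through degree three.*

The proof, in Supplement B, shows that the negative Schwarzian derivative of tanh accumulates from layer to layer. An arbitrarily small stretch removes this obstruction at every order.

**Proposition 2.** *There is $C=C(g,\delta)$ such that, for every $k\ge1$, some nonempty word of length at most $\exp(Ck^3)$ agrees with the identity through degree $k$.*

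The proof, in Supplements C and D, removes one degree at a time. Composing rotated and reflected copies of a word cancels all of its leading error except a radial term $\lambda|y|^{k-1}y$. No rotation changes that term. We cancel it with an iterated commutator of generators, whose radial part is nonzero because the quadratic part of $v$ is not a gradient field.

#### 3.2.2 Dynamical Isometry

Algorithm 1 turns a word into a network with tied weights by placing its layers around a ring.

> **Algorithm 1: Ring initialization.** Input: $g>1$, $\delta\in(0,1]$ and an integer $K\ge1$.
>
> 1. Take the word of Proposition 2 with $k=K+1$.
> 2. Write it as $U_{L+1}F_L\cdots F_1$, with *layers* $F_j=P_{\alpha_j}\circ U_j$ and $U_j\in \mathrm O(2)$.
> 3. Replace $U_1$ by $U_1U_{L+1}$. Now $F_L\cdots F_1$ is a conjugate of the word.
> 4. Take $N_K=2L$ neurons, in pairs indexed by $j$ modulo $L$. Put $e^*_j=(\beta_{\alpha_j},\beta_1)$ and $h^*_j=\phi(e^*_j)$.
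> 5. Let $W$ have the block $gU_j$ in position $(j,j-1)$ and zeros elsewhere. Put $b=e^*-Wh^*$.

The matrix $W/g$ is orthogonal, and $h^*$ is a fixed point of the noiseless network. Let $J_*=\operatorname{diag}(\phi'(e^*))W$ be the Jacobian there. Disjoint copies of the ring give any width that is a multiple of $N_K$. None of these objects depends on $\sigma$.

**Theorem 2.** *For every $g>1$ and $\delta\in(0,1]$ there are $c,C>0$ such that the following holds for all $K\ge1$. The ring has width $N_K\le\exp(CK^3)$. Let $N$ be a multiple of $N_K$, let $\sigma\le C^{-K}$, and let*
$$
\rho=\sigma^{2/K},\qquad r=\frac{c\rho}{N_K},\qquad 1\le T\le\frac{\sigma^{-2+16/K}}{CN_K^4}.
$$
*Fix any $h_0$ with $\|h_0-h^*\|_\infty\le r$. With probability at least $1-7NT\exp(-\rho^{-2}/2)$:*

1. *the event $\mathcal I(T,\delta)$ holds;*
2. *$\|h_t-h^*-J_*^{\,t}(h_0-h^*)\|_\infty\le C\rho r$ for all $t\le T$.*

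The proof is in Supplement E. Part 1 concerns gradients. Part 2 is its forward counterpart: a signal of amplitude $r$ placed in the initial state can be read out linearly, with relative error $O(\rho)$, after $T$ noisy steps.

**Corollary.** *Fix $g>1$ and $\delta\in(0,1]$, and start the ring at $h_0=h^*$. In each of the following cases, $\mathbb P(\mathcal I(T,\delta))\to1$ as $\sigma\to0$.*

- *For fixed $\varepsilon\in(0,1)$, one network of width $\exp(O(\varepsilon^{-3}))$ works with $T=\sigma^{-2+\varepsilon}$.*
- *Networks of width $\exp(O(\log^{3/4}(1/\sigma)))$ work with $T=\sigma^{-2}\exp(-O(\log^{3/4}(1/\sigma)))$.*

*Proof.* Take $K=\lceil17/\varepsilon\rceil$ in the first case and $K=\lceil\log^{1/4}(1/\sigma)\rceil$ in the second. In both, $\sigma\le C^{-K}$ for small $\sigma$, and $\rho^{-2}$ grows faster than $\log(NT)$. ∎

The biases need not be large. Since $\cosh^2\beta_\alpha\le g^{3/2}$, we have $\|b\|_\infty=O(\sqrt{g-1})$ as $g\downarrow1$. The constants in Theorem 2 depend on this choice, but the exponent does not.

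### 3.3 Arbitrary Weights

**Theorem 3.** *There is an absolute constant $C$ with the following property. For any $N$, $W$, $b$ and $h_0$, put $R=10(1+\|W\|)$. If $T\ge CR^2\sigma^{-2}\log(R/\sigma)$, then $\mathbb P(\mathcal I(T,1))\le\frac12$.*

The proof is in Supplement F. Together with the corollary, it shows that the supremum of the horizon exponents of vanilla tanh RNNs is exactly $2$, at every tolerance $\delta\in(0,1]$.

## 4. Comparison with Mean Field Theory

Mean field theory describes the bulk of the spectrum, so it does not see the single direction behind Theorem 1. The ring also outlasts the timescales that it does predict. The estimates below come from expanding the formulas of Chen et al. (2018) and Pennington et al. (2018). They inherit the approximations of those papers, and our proofs do not use them.

Consider the zero-bias vanilla RNN with uncorrelated inputs and small fixed-point variance $q^*$. Its memory timescale satisfies $1/\tau\approx\sigma^2/q^*+\frac23(q^*)^2$, so $\tau$ peaks at order $\sigma^{-4/3}$. On the critical line $\sigma^2\approx\frac43(q^*)^3$. With orthogonal weights the spectral variance is about $8T(q^*)^2$, which again gives order $\sigma^{-4/3}$.

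For the gated minimalRNN, let $\omega$ be the mean fraction of the input that the gate admits. At criticality, with fixed $q^*$ and large gate bias, the predicted spectral variance grows in proportion to $T\omega$. The horizon is therefore inversely proportional to the amplitude injected into the state.

| Network | Quantity | Order | Status |
|---|---|---|---|
| Zero-bias orthogonal | all singular values | $O(\sigma^{-1})$ | Theorem 1 |
| Zero-bias random orthogonal | bulk spectrum, memory | $\sigma^{-4/3}$ | mean field |
| Critical minimalRNN | bulk spectrum | $\omega^{-1}$ | mean field |
| Ring | all singular values, memory | $\sigma^{-2+o(1)}$ | Theorem 2 |
| Vanilla, bounded $\lVert W\rVert$ | all singular values | $O(\sigma^{-2}\log(1/\sigma))$ | Theorem 3 |

## 5. Discussion

Under weak input noise, the vanilla architecture can stay isometric for almost the square of the time allowed by its standard initialization. The improvement comes from correlating the biases with the weights, which mean field ensembles do not do. Our results therefore do not contradict the analysis of those ensembles.

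The construction identifies a limit and is not a practical recipe. Its width bound is large, its parameters are finely tuned, and we make no claim about training. Theorem 1 does not cover random nonzero biases. It also remains open how small the width can be for a given exponent, and whether the subpolynomial gap between Theorems 2 and 3 can be closed.

# Supplemental Material

The constant $C$ may change from line to line. It is absolute in Sections A and F, and it depends only on $g$ and $\delta$ in Sections C–E.

## A. Zero-Bias Networks: Proof of Theorem 1

Let $\eta\le1/20$ be a small absolute constant, chosen at the end. Put $\delta_0=\eta/20$ and take $N_0\ge\eta^{-2}$ large. We have $e_1\sim\mathcal N(0,q_1I)$ with $q_1=g^2Q_0+\sigma^2$. Define $q_t=q_1+(t-1)\sigma^2$.

**Large initial variance.** Suppose $q_1>\eta$. With probability at least $1/2$, some coordinate of $e_1$ has modulus at most $\sqrt{q_1}$ and another has modulus at least $2\sqrt{q_1}$. The singular values of $J_{0,1}$ are $g\phi'(e_{1,i})$. Its condition number is then at least
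$$
\frac{\cosh^2(2\sqrt{q_1})}{\cosh^2\sqrt{q_1}}\ge\cosh^2\sqrt{q_1}\ge1+\eta>e^{2\delta_0},
$$
so isometry fails.

From now on $q_1\le\eta$. Let $m$ be the largest integer with $mq_m\le\eta$, and put $q=q_m$. Since $q\ge m\sigma^2$, we have $m\le1/\sigma$. Since $(m+1)q_{m+1}\le4mq$, we have $\eta/4\le mq\le\eta$.

**Moments.** The coordinate $e_{t,i}$ is an odd function of the standard Gaussian vector $(e_1/\sqrt{q_1},x_2,\dots,x_t)$. Its Lipschitz constant is at most $\Lambda_t=\max(1,g)^{t-1}\sqrt{q_t}$. The Gaussian Poincaré and concentration inequalities give
$$
\mathbb E e_{t,i}^2\le\Lambda_t^2,\qquad \mathbb E e_{t,i}^6\le C\Lambda_t^6. \tag{3}
$$

**The gain.** If $g^m<e^{-\eta}$, then $\|J_{0,m}\|<e^{-\delta_0}$ and isometry fails.

If $g^m>e^{9\eta}$, let $n\le m$ be the least integer with $g^n>e^{9\eta}$. Then $\Lambda_t^2\le4q$ for $t\le n$. By (3) and Markov's inequality, $N^{-1}\sum_{t\le n}|e_t|^2\le8\eta$ with probability at least $1/2$. Since $-\log\phi'(s)\le s^2$, on this event $N^{-1}\log|\det J_{0,n}|>\eta$, and isometry fails.

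We may therefore assume $|\log g|\le9\eta/m$.

**Comparison with a linear network.** For a random vector $\xi$, write $\|\xi\|_p=(N^{-1}\sum_i\mathbb E|\xi_i|^p)^{1/p}$. Let $y_1=e_1$ and $y_t=Uy_{t-1}+\sigma x_t$, so that $y_t\sim\mathcal N(0,q_tI)$.

By (3) and $|\phi(s)-s|\le|s|^3/3$, for $t\le m$ we have
$$
\|gh_t-e_t\|_2\le C(\eta/m+q)\sqrt q\le C\eta\sqrt q/m .
$$
Since $e_t-y_t=U(gh_{t-1}-y_{t-1})$, summing over time gives
$$
\|e_t-y_t\|_2+\|h_t-y_t\|_2\le C\eta\sqrt q\qquad(t\le m). \tag{4}
$$

**A test direction.** Put $\tilde D_t=U^{-t}D_tU^t$ and $B=\tilde D_m\cdots\tilde D_1$. Then $J_{0,m}=g^mU^mB$, so $B$ and $J_{0,m}$ have the same condition number.

Let $z=U^{-m}y_m$ and $z_t=U^tz$. The difference $z_t-y_t$ is $\mathcal N(0,(q-q_t)I)$ and is independent of $y_t$. The pairs $(y_{t,i},z_{t,i})$ are therefore independent across $i$, and
$$
\mathbb E\,y_{t,i}^2z_{t,i}^2=q_tq+2q_t^2. \tag{5}
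$$

Let $d_t=(I-\tilde D_t)z$ and $p_t=\tilde D_t\cdots\tilde D_1z$, with $p_0=z$. Since $I-D_t=\operatorname{diag}(h_{t,i}^2)$, Hölder's inequality and (3) give $\|d_t\|_2\le Cq^{3/2}$. The identity $p_t-z=\tilde D_t(p_{t-1}-z)-d_t$ and the bound $\|\tilde D_t\|\le1$ then give $\|p_t-z\|_2\le C\eta\sqrt q$.

Each $\tilde D_t$ is symmetric, so $\langle z,p_t-p_{t-1}\rangle=-\langle d_t,p_{t-1}\rangle$. Hence
$$
|Bz|^2-|z|^2=-2\sum_{t\le m}\langle d_t,z\rangle-2\sum_{t\le m}\langle d_t,p_{t-1}-z\rangle+|p_m-z|^2 .
$$
The last two terms have expected absolute value at most $CN\eta^2q$.

In the first term, $\langle d_t,z\rangle=\sum_ih_{t,i}^2z_{t,i}^2$. By (4) and Hölder's inequality, replacing $h_t$ by $y_t$ costs at most $CN\eta q^2$ in $L^1$. Replacing the resulting sum by its mean, given by (5), costs at most $C\sqrt Nq^2\le CN\eta q^2$.

Put $S_1=\sum_{t\le m}q_t$ and $S_2=\sum_{t\le m}q_t^2/q$. Both are at most $\eta$. With errors measured in $L^1$,
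$$
\frac{|Bz|^2-|z|^2}{Nq}=-2S_1-4S_2+O(\eta^2),\qquad
\frac{|z|^2}{Nq}=1+O(\eta),\qquad
\frac1N\sum_{t\le m}|e_t|^2=S_1+O(\eta^2).
$$
The last two estimates use $N\ge\eta^{-2}$ and (4).

**Conclusion.** By Markov's inequality, with probability at least $1/2$ all three estimates hold pointwise, with larger absolute constants. On that event, for small $\eta$,
$$
\log s_{\min}(B)\le\log\frac{|Bz|}{|z|}\le-S_1-2S_2+C\eta^2,
$$
$$
\log s_{\max}(B)\ge\frac{\log\det B}N\ge-S_1-C\eta^2 .
$$
Since $q_t\ge tq/m$, we have $S_2\ge mq/3\ge\eta/12$. The logarithm of the condition number is thus at least $\eta/6-C\eta^2$. For small enough $\eta$ this exceeds $2\delta_0=\eta/10$. ∎

## B. The Schwarzian Obstruction: Proof of Proposition 1

Each layer is an orthogonal map followed by a coordinatewise map with components
$$
\psi_i(s)=\phi\big(\beta_i+s/\phi'(\beta_i)\big)-\phi(\beta_i).
$$
These satisfy $\psi_i'(0)=1$. The Schwarzian derivative of tanh is $-2$, so
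$$
S_i:=\psi_i'''(0)-\tfrac32\psi_i''(0)^2=-2/\phi'(\beta_i)^2<0 .
$$
Let $\ell=\log|\det Df|$. We claim that at the origin
$$
\Delta f=Df\,\nabla\ell,\qquad \Delta\ell-\tfrac12|\nabla\ell|^2=\sum S_i,
$$
where the sum runs over all neurons of all layers.

Both identities hold for the empty composition, and appending an orthogonal map preserves them. Now append a coordinatewise map. Put $\gamma=(\psi_i''(0))_i$ and $U=Df(0)$, which is orthogonal. By the chain rule:

- $\Delta f$ increases by $\gamma$;
- $\nabla\ell$ increases by $U^\top\gamma$;
- $\Delta\ell$ increases by $\gamma\cdot\Delta f+\sum_i(\psi_i'''(0)-\gamma_i^2)$.

The first identity is therefore preserved. The quantity $\frac12|\nabla\ell|^2$ increases by $\gamma\cdot\Delta f+\frac12|\gamma|^2$, so the second is preserved too.

If $f$ were linear through degree three, then $\nabla\ell$ and $\Delta\ell$ would vanish at the origin. This contradicts $\sum S_i<0$. ∎

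## C. Analytic Estimates

Call a sequence of layers $F_t=P_{\alpha_t}\circ U_t$ *balanced* if every product $DF_t(0)\cdots DF_{s+1}(0)$ has singular values in $[1/a,a]$.

The layers of a word are balanced. Indeed, by (2), each product $A_t=DF_t(0)\cdots DF_1(0)$ has singular values in $\{1,a\}$, and a general product is $A_tA_s^{-1}$. The same argument applies to the periodic sequence of layers around the ring.

Consider a balanced sequence of $n\le L$ layers. Define $G(y,\zeta)=y_n$, where
$$
y_0=y,\qquad y_t=F_t(y_{t-1}+\zeta_t).
$$
We use the norm $|(y,\zeta)|_1=|y|+\sum_t|\zeta_t|$.

**Lemma 1.** *There is $c_0=c_0(g,\delta)\in(0,1)$ such that $G$ is holomorphic on the complex ball $|(y,\zeta)|_1\le c_0/L$ and satisfies $|G|\le4|(y,\zeta)|_1$ there.*

*Proof.* There are $r_0$ and $C_0$ such that every layer is holomorphic on $|z|\le r_0$ in $\mathbb C^2$, with $|F(z)-DF(0)z|\le C_0|z|^2$. Put $s=|(y,\zeta)|_1$ and suppose $|y_j|\le4s$ for all $j<t$. Propagate the initial value, the perturbations and the nonlinear remainders by the linear parts, whose products have norm at most $a<2$. This gives
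$$
|y_t|\le2s+2LC_0(5s)^2\le4s,
$$
provided $5s\le r_0$ and $s\le1/(25C_0L)$. The lemma follows by induction on $t$. ∎

Cauchy's estimates give two consequences. First, the Taylor term $G_k$ of degree $k$ satisfies
$$
|G_k(y,\zeta)|\le4(L/c_0)^{k-1}|(y,\zeta)|_1^k. \tag{6}
$$
Second, on the ball of radius $c_0/(2L)$, and with respect to the norm $|\cdot|_1$,
$$
\|D^jG\|\le CL^{j-1}\qquad(j=1,2,3). \tag{7}
$$

## D. Flat Words: Proof of Proposition 2

### D.1 Taylor polynomials and averaging

Let $\mathcal H_k$ be the space of homogeneous polynomial vector fields of degree $k$ on $\mathbb R^2$. Let $\mathcal G_k$ be the group of maps $y+O(|y|^2)$ under composition, with terms of degree above $k$ discarded. For $k\ge2$, the elements $\mathrm{id}+Z$ with $Z\in\mathcal H_k$ are central in $\mathcal G_k$, and composing them adds the fields $Z$.

Put $[X,Y]=DX\cdot Y-DY\cdot X$. Suppose $f=\mathrm{id}+X+\cdots$ and $h=\mathrm{id}+Y+\cdots$, with leading terms $X\in\mathcal H_2$ and $Y\in\mathcal H_j$, $j\ge2$. Expanding $f\circ h-h\circ f$ gives
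$$
fhf^{-1}h^{-1}=\mathrm{id}+[X,Y]+O(|y|^{j+2}). \tag{8}
$$

Conjugation by $U\in\mathrm O(2)$ acts on fields by $U_*Z(y)=UZ(U^{-1}y)$. Define the *radial coefficient* $\lambda(Z)$ as the mean of $y\cdot Z(y)$ over the unit circle. It is invariant under conjugation, and it vanishes in even degree.

**Lemma 2.** *Let $\Gamma_k$ be the dihedral group of order $2(k+2)$. If $Z\in\mathcal H_k$ and $\lambda(Z)=0$, then $\sum_{U\in\Gamma_k}U_*Z=0$.*

*Proof.* In complex notation, $Z=\sum_{p+q=k}c_{pq}z^p\bar z^q$. Rotation by $\theta$ multiplies $c_{pq}$ by $e^{i(1-p+q)\theta}$, and $|1-p+q|\le k+1$. Averaging over the $k+2$ rotations therefore leaves only the term with $p=q+1$, if there is one. The reflection $z\mapsto\bar z$ conjugates its coefficient. The real part of that coefficient is $\lambda(Z)=0$. ∎

### D.2 A bracket with a radial part

**Lemma 3.** *For each odd $k\ge3$ there are generators $f_1,\dots,f_{k-1}$ whose quadratic parts $X_i$ satisfy*
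$$
\big|\lambda\big([X_1,[X_2,\dots,[X_{k-2},X_{k-1}]\dots]]\big)\big|\ge C^{-k}.
$$

*Proof.* We first show that the quadratic parts of the generators span $\mathcal H_2$.

The quadratic part of $u$ is $\gamma(y_1^2,y_2^2)$, where $\gamma=-g\tanh\beta_1\ne0$. Adding its conjugate by $\operatorname{diag}(1,-1)$ gives $2\gamma(y_1^2,0)$, a multiple of $\nabla y_1^3$. Rotations then give the gradients of all cubes of linear forms, and these cubes span the cubic forms. So the span contains every curl-free field in $\mathcal H_2$.

Let $A=\operatorname{diag}(a,1)$. The quadratic part of $HP_1H$ is $X=\frac\gamma{\sqrt2}(y_1^2+y_2^2,\,2y_1y_2)$. The outer layers of $v$ contribute a field of the form $(c'y_1^2,c''y_2^2)$, which is curl-free. The rest of the quadratic part of $v$ is
$$
A^{-1}X(Ay)=\tfrac\gamma{\sqrt2}\big(ay_1^2+a^{-1}y_2^2,\;2ay_1y_2\big).
$$
Its curl is $\sqrt2\gamma(a-a^{-1})y_2\ne0$. Rotations of this curl span all linear forms. The span thus contains the kernel of the curl and maps onto its range, so it equals $\mathcal H_2$.

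Next let $E(y)=y$, and let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors. Direct calculation gives $[\,|y|^2\mathbf e_i,\;y_iE\,]=|y|^2(y_i\mathbf e_i-E)$. Therefore
$$
\sum_{i=1}^2[\,|y|^2\mathbf e_i,\;y_iE\,]=-|y|^2E .
$$
For a homogeneous polynomial $p$ of degree $d$, we also have $[y_1E,pE]=(1-d)y_1pE$. Bracketing the last display with $y_1E$ a total of $k-3$ times gives
$$
\pm(k-3)!\;y_1^{k-3}|y|^2E .
$$
Since $k-3$ is even, the radial coefficient of this field has modulus at least $2^{-k}$.

Finally, fix a basis of $\mathcal H_2$ made of quadratic parts of generators. Expand the four fields $|y|^2\mathbf e_i$ and $y_iE$ in it. By multilinearity, the field above becomes a combination of brackets of the required form, with coefficients of total modulus at most $C^k$. One of these brackets satisfies the bound. ∎

### D.3 The induction

We prove the following statement for every $k\ge1$.

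> There are positive integers $m_k$ and $\kappa_k$ such that, for each $f\in\{u,v\}$, some word $\bar f$ of length at most $\kappa_km_k$ satisfies $f^{m_k}\bar f=\mathrm{id}$ in $\mathcal G_k$.

For $k=1$, take $m_1=\kappa_1=1$ and let $\bar f$ be empty.

Let $k\ge2$ and assume the statement for $k-1$. Write $m=m_{k-1}$ and $\kappa=\kappa_{k-1}$. For a conjugate $f$ of $u$ or $v$, define $\bar f$ by the same conjugation. In $\mathcal G_k$ we have
$$
f^m\bar f=\mathrm{id}+Z_f,\qquad Z_f\in\mathcal H_k .
$$
This word has at most $6\kappa m$ layers. By (6), $|\lambda(Z_f)|\le B:=(C\kappa m)^{k-1}$. Since $\mathrm{id}+Z_f$ is central, for every $M\ge1$,
$$
\bar f^{\,M}=f^{-mM}(\mathrm{id}+MZ_f)\quad\text{in }\mathcal G_k. \tag{9}
$$

**A tunable radial term.** Suppose $k$ is odd. Take the generators of Lemma 3, and conjugate $f_1$ by the rotation $R_\theta$ through angle $\theta$. Form the nested group commutator of $f_1^{mM},\dots,f_{k-1}^{mM}$. It is a product of at most $2^k$ factors $f_i^{\pm mM}$. Replace each $f_i^{-mM}$ by $\bar f_i^{\,M}$. The result is a word $c_\theta$ of length at most $2^k\kappa mM$.

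By (8) and (9), $c_\theta=\mathrm{id}+Y_\theta$ in $\mathcal G_k$, where $Y_\theta\in\mathcal H_k$ and
$$
\lambda(Y_\theta)=(mM)^{k-1}\mu(\theta)+M\epsilon,\qquad |\epsilon|\le2^kB .
$$
Here $\mu(\theta)=\lambda([R_{\theta*}X_1,[X_2,\dots]])$. The number $\epsilon$ is a sum of values $\lambda(Z_{f_i})$, so it does not depend on $\theta$.

The function $\mu$ is continuous and $|\mu(0)|\ge C^{-k}$. Since $X_1$ is quadratic, $\mu(\pi)=-\mu(0)$. By the intermediate value theorem, $\lambda(Y_\theta)$ takes every value in $[-MB,MB]$ provided
$$
(mM)^{k-1}C^{-k}\ge(2^k+1)MB .
$$
The powers of $m$ cancel, leaving $M^{k-2}\ge C^k(2^k+1)(C\kappa)^{k-1}$. For $k\ge3$ we have $k/(k-2)\le3$ and $(k-1)/(k-2)\le2$. The condition therefore holds with $M=C_1\kappa^2$, for an integer $C_1$ that does not depend on $k$.

**Cancellation.** Fix $f\in\{u,v\}$ and use this value of $M$. If $k$ is odd, choose $\theta$ with $\lambda(Y_\theta)=-M\lambda(Z_f)$, and put $w=f^{mM}\bar f^{\,M}c_\theta$. If $k$ is even, put $w=f^{mM}\bar f^{\,M}$. In both cases $w=\mathrm{id}+Z$ in $\mathcal G_k$, with $Z\in\mathcal H_k$ and $\lambda(Z)=0$.

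Compose the conjugates $UwU^{-1}$ over $U\in\Gamma_k$, with $w$ itself leftmost. By Lemma 2, the product is the identity in $\mathcal G_k$. It has the form $f^{mM}\bar f_{\rm new}$, where $\bar f_{\rm new}$ is a word of length at most
$$
2(k+2)(2^k+2)\kappa mM\le8^k\kappa mM .
$$
The statement thus holds with $\kappa_k=8^k\kappa_{k-1}$ and $m_k=C_1\kappa_{k-1}^2m_{k-1}$.

These recursions give $\log\kappa_k=O(k^2)$ and $\log m_k=O(k^3)$. The word $u^{m_k}\bar u$ proves Proposition 2. ∎

## E. The Driven Ring: Proof of Theorem 2

The width bound follows from Proposition 2, since each generator has at most three layers.

**Packets.** Let $y_{t,j}\in\mathbb R^2$ be the part of $h_t-h^*$ on pair $j$. Algorithm 1 gives
$$
y_{t,j}=F_j\big(y_{t-1,j-1}+(\sigma/g)U_j^{-1}x_{t,j}\big).
$$
The state therefore consists of $N/2$ two-dimensional *packets* that travel around their rings without interacting. Up to a permutation, $J_{s,t}$ is block diagonal, with one block for each packet.

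Fix one packet and relabel the layers so that $y_t=F_t(y_{t-1}+\zeta_t)$. The sequence $(F_t)$ is balanced and has period $L$. The vectors $\zeta_t$ are independent and $\mathcal N(0,\sigma^2g^{-2}I_2)$.

Let $G$ be the map of Section C for one period, and put $w=G(\cdot,0)$. A cyclic shift of the layers conjugates their composition by a local diffeomorphism fixing $0$. So $w$ agrees with the identity through degree $K+1$, wherever the packet starts.

**Scales.** Take $c=c_0/4$, so that $r=c_0\rho/(8L)$. Put $\nu=L\sigma/\rho$. By taking the constant in the theorem large, we may assume that $\rho$ is as small as needed and that
$$
Lr\le\rho,\qquad \nu\sqrt T\le\rho^2r,\qquad T\rho^{K+1}\le\rho. \tag{10}
$$
The last inequality uses $T\le\sigma^{-2}=\rho^{-K}$.

Summing (6) over degrees $k\ge K+2$ bounds $w(y)-y$ on the complex ball $|y|\le8r$. Cauchy's estimate then bounds the derivative on the ball of half that radius. We obtain
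$$
|w(y)-y|\le Cr\rho^{K+1},\qquad \|Dw(y)-I\|\le C\rho^{K+1}\qquad(|y|\le4r). \tag{11}
$$

**Truncation.** Replace $\zeta_t$ by zero whenever $|\zeta_t|>\sigma/\rho$. This changes the path up to time $T$ with probability at most $T\exp(-\rho^{-2}/2)$. The truncated vectors are still independent and centered. Those of period $i$ form a vector $\zeta^{(i)}$ with $|\zeta^{(i)}|_1\le\nu$.

**Whole periods.** Put $Y_i=y_{iL}$ and $M_i=\partial Y_i/\partial Y_0$. Initially $|Y_0|\le2r$ and $M_0=I$. Stop at the first $i$ for which $|Y_i|>4r$ or $\|M_i\|>2$.

Up to and including that index, Taylor's theorem in $\zeta$, together with (7) and (11), gives
$$
Y_i-Y_{i-1}=\partial_\zeta G(Y_{i-1},0)\,\zeta^{(i)}+O(L\nu^2+r\rho^{K+1}),
$$
$$
M_i-M_{i-1}=\big(\partial_\zeta\partial_yG(Y_{i-1},0)\,\zeta^{(i)}\big)M_{i-1}+O(L^2\nu^2+\rho^{K+1}).
$$
The first terms on the right are martingale differences, bounded by $C\nu$ and $CL\nu$ respectively.

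We use the maximal Azuma–Hoeffding inequality. It states that a real martingale starting at zero, with at most $T$ increments bounded by $d$, ever exceeds $sd\sqrt T$ in modulus with probability at most $2e^{-s^2/2}$. Apply it with $s=1/\rho$ to the six scalar entries of the stopped sums.

Outside an event of probability $12\exp(-\rho^{-2}/2)$, the martingale sums are at most $C\rho r$ and $C\rho$, by (10). The summed remainders satisfy the same bounds, again by (10). Thus
$$
|Y_i-Y_0|\le C\rho r,\qquad\|M_i-I\|\le C\rho \tag{12}
$$
up to and including the stopping index. For small $\rho$ these bounds rule out stopping. So (12) holds whenever $iL\le T$.

**Intermediate times.** Let $A_t=DF_t(0)\cdots DF_1(0)$, and note that $A_{iL}=I$. For $iL\le t<(i+1)L$, apply (7) to the partial period. This gives
$$
y_t=A_tY_i+O(\nu+Lr^2),\qquad \partial y_t/\partial Y_i=A_t+O(Lr).
$$
Combining with (10) and (12),
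$$
y_t=A_ty_0+O(\rho r),\qquad \partial y_t/\partial y_0=A_t+O(\rho).
$$
The first estimate is part 2 of the theorem for this packet.

The second gives $\partial y_t/\partial y_s=A_tA_s^{-1}+O(\rho)$. The singular values of $A_tA_s^{-1}$ lie in $[e^{-\delta/2},e^{\delta/2}]$, so part 1 follows for small $\rho$.

A union bound over the packets gives failure probability at most
$$
\tfrac N2(T+12)\exp(-\rho^{-2}/2)\le7NT\exp(-\rho^{-2}/2).\qquad∎
$$

## F. Arbitrary Weights: Proof of Theorem 3

We may assume that $T$ is an integer and that $W$ is invertible, and we condition on $h_0$. Put $z_t=e_t-b$ and $F(z)=W\phi(z+b)$. Then $z_t=f_t+\sigma x_t$, where $f_1=Wh_0$ and $f_t=F(z_{t-1})$ for $t\ge2$.

The map $F$ is injective and satisfies $|F|\le\|W\|\sqrt N$. Moreover,
$$
\prod_{t=1}^T|\det DF(z_t)|=|\det J_{0,T}|.
$$

Let $\gamma_s$ be the density of $\mathcal N(0,s^2I_N)$. The path $(z_1,\dots,z_{T+1})$ has density $p=\prod_{t=1}^{T+1}\gamma_\sigma(z_t-f_t)$. With $\alpha=\sigma^2/R^2$, define
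$$
p'=\gamma_R(z_{T+1})\prod_{t=2}^{T+1}\gamma_\sigma\big(F(z_{t-1})-(1-\alpha)z_t\big)\,|\det DF(z_{t-1})| .
$$
Integrating over $z_1,z_2,\dots$ in that order, and using injectivity, gives $\int p'\le1$. By Markov's inequality, $p'/p\le10$ with probability at least $0.9$.

Expanding the Gaussian densities gives
$$
\log\frac{p'}p\ge\log|\det J_{0,T}|-N\log\frac R\sigma-\frac{|z_{T+1}|^2}{2R^2}
+\sum_{t=2}^{T+1}\Big(\frac{\sigma^2}{R^2}|x_t|^2+\frac\sigma{R^2}\,x_t\cdot f_t-\frac{\sigma^2}{2R^4}|z_t|^2\Big).
$$
Put $S=NT\sigma^2/R^2$. For $t\ge2$, both $|f_t|^2$ and $\mathbb E|z_t|^2$ are at most $NR^2/100$. The inequalities of Chebyshev and Markov give four bounds.

- The terms in $|x_t|^2$ sum to at least $S/2$, except with probability $8/(NT)$.
- The terms in $x_t\cdot f_t$ form a martingale of variance at most $S/100$. They sum to at least $-\sqrt S$, except with probability $0.01$.
- The terms in $|z_t|^2$ sum to at least $-S/20$, except with probability $0.1$.
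- $|z_{T+1}|^2/(2R^2)\le N$, except with probability $0.01$.

For $T\ge100$, it follows that with probability at least $1/2$,
$$
\log|\det J_{0,T}|\le\log10+N\log\frac R\sigma+N-\frac9{20}S+\sqrt S .
$$
If $T\ge CR^2\sigma^{-2}\log(R/\sigma)$ with $C$ large, the right side is less than $-N$. Some singular value of $J_{0,T}$ is then below $e^{-1}$, so $\mathcal I(T,1)$ fails. ∎
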